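# How Geometry Sets the Price of a Hint in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a stochastic linear bandit receives an untrusted guess $h$ of the best action. It wants small regret $R_h$ against $h$ together with small worst-case regret $R$. On the Euclidean ball, Cutkosky, Dann, Das and Zhang (2022) found the frontier $R_hR\approx dT$, under which a hint is free, and they left other geometries open. We show that every frontier $R_hR=\tilde\Theta(d^\alpha T)$ with $1\le\alpha\le2$ occurs, and that nothing worse does. When the hint is a baseline outside a linearly parametrized set $K$, we characterize the frontier, for every $K$, by the regret needed to estimate the optimal reward. We then compute it for all $\ell_p$ balls. There are four regimes, with transitions at $p=4/3$, $2$ and $3$. The Euclidean ball has exponent $3/2$. The hypercube has exponent $2$, so even an exactly optimal hint saves a minimax learner only logarithmic factors. In contrast, a hint that is an extreme point of the $\ell_p$ ball itself permits $R_h=\tilde O(\sqrt T)$ with $R=\tilde O(d\sqrt T)$, for every $p>1$.

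## 1 Introduction

A bandit algorithm usually replaces something, such as a production configuration or the solution of an earlier task. This incumbent is a hint. If it is good, the learner should lose little against it. If it is poor, the learner should still meet the usual worst-case guarantee.

With $d$ unrelated arms these goals conflict. The regret $R_h$ against a favored arm and the worst-case regret $R$ satisfy $R_hR\gtrsim dT$, so neither can beat $\sqrt{dT}$ without hurting the other (Lattimore, 2015). Cutkosky et al. (2022) discovered that linear bandits on the Euclidean unit ball have the same frontier. There the minimax regret is $d\sqrt T$, so one can have $R_h=\tilde O(\sqrt T)$ and $R=\tilde O(d\sqrt T)$ at once. In this sense the hint is free.

Their algorithm relies on the shape of the ball, and they raise other action sets as an open problem. The known lower bounds are of order $dT$, while black-box model selection gives about $d^2T$. Are free hints a general feature of linear bandits? If not, what determines their price?

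### 1.1 Our Contributions

Free hints are not a general feature, and the whole range from $dT$ to $d^2T$ occurs. It already occurs in a basic situation: the learner has a linear model for a set $K\subset\mathbb R^d$, and the hint is one further action whose mean is not tied to that model. We call this an *outside hint*. It is an ordinary action hint in a linear bandit of dimension $d+1$.

When $K$ is the $\ell_p$ unit ball, we prove that the frontier is $R_hR=\tilde\Theta(d^{\alpha(p)}T)$, with the following exponent.

| Range of $p$ | $\alpha(p)$ | Best $R_h$ when $R\approx d\sqrt T$ |
|---|---|---|
| $1\le p\le 4/3$ | $1$ | $\sqrt T$ |
| $4/3\le p\le 2$ | $5/2-2/p$ | $d^{3/2-2/p}\sqrt T$ |
| $2\le p\le 3$ | $3/2$ | $\sqrt{dT}$ |
| $3\le p\le\infty$ | $2-1/(p-1)$ | $d^{1-1/(p-1)}\sqrt T$ |

Our results are as follows.

- **A characterization.** For every compact $K$, the frontier of an outside hint is, up to logarithms, the cost of estimating the optimal reward to accuracy of order $R/T$ (Theorems 1 and 3).
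- **The full range of frontiers.** We prove matching upper and lower bounds for the table. In particular, the worst frontier over all action sets and hints is $\tilde\Theta(d^2T)$ (Theorem 8).
- **The position of the hint matters.** For every $p>1$, a hint that is an extreme point of the $\ell_p$ ball admits the trade-off $R_hR=\tilde O(dT)$, with no lower bound on the norm of the parameter (Theorem 9).

### 1.2 Related Work

#### 1.2.1 Pareto Frontiers and Model Selection

Our learners follow the plan of Cutkosky et al. (2022): estimate the quality of the hint, then either keep it or switch to a standard algorithm. One can instead combine the hint and a standard algorithm as black boxes (Agarwal et al., 2017). As Cutkosky et al. note, this gives about $(R_h,R)=(\sqrt T,d^2\sqrt T)$. We show that this loss is unavoidable in general. The model selection lower bound of Zhu and Nowak (2022) gives a product of order $dT$, and that of Marinov and Zimmert (2021) concerns contextual policy classes. We know of no earlier lower bound beyond $dT$ for a hint in a linear bandit.

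#### 1.2.2 Estimating the Optimal Value

Kong, Valiant and Brunskill (2020) show that an optimal value can be easier to estimate than an optimal policy. Zhang, Hadiji and Combes (2025) estimate the norm of the parameter to tune a minimax algorithm on ellipsoids. Closest to our estimation problem, Maiti, Xu and Jamieson (2026) estimate $\|\theta\|_2$ within $\epsilon$ from $O(d/\epsilon^2)$ samples. They count samples, while we must count regret. On the Euclidean ball the optimal cost turns out to be $d^{3/2}/\epsilon$.

#### 1.2.3 Functional Estimation and Multilevel Sampling

One of our lower bounds adapts the moment-matching priors of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) to adaptive measurements. Gaussian priors for linear bandits go back to Rusmevichientong and Tsitsiklis (2010). Our estimator uses the telescoping idea of multilevel Monte Carlo (Giles, 2008). Subsampling coordinates at several scales is familiar from norm sketching (Indyk and Woodruff, 2005).

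## 2 Problem Setting and Notation

The learner knows a compact action set $\mathcal A$, a hint $h\in\mathcal A$ and the horizon $T$. In round $t$ it plays $a_t\in\mathcal A$ and observes $\langle a_t,\theta\rangle+\xi_t$, where the $\xi_t$ are independent standard Gaussians. An instance is any $\theta$ whose mean rewards lie in $[-1,1]$. With $r_h=\max_a\langle a-h,\theta\rangle$, define
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A}\langle a-a_t,\theta\rangle,\qquad \mathrm{Reg}_h=\mathbb E\sum_{t=1}^T\langle h-a_t,\theta\rangle=\mathrm{Reg}-Tr_h.$$

**Objective.** The Pareto frontier is
$$F(R)=\inf\Big\{\sup_\theta\mathrm{Reg}_h:\ \text{learners with }\sup_\theta\mathrm{Reg}\le R\Big\}.$$
We write $R^*$ for the minimax regret. In dimension $d$ it is always $\tilde O(d\sqrt T)$ (see Lattimore and Szepesvári, 2020).

**Outside hints.** For a compact set $K$ spanning $\mathbb R^d$, let $K^+=(K\times\{0\})\cup\{e_{d+1}\}$, with hint $h=e_{d+1}$. An instance is a pair $(\theta,b)$, where $\theta$ is an instance on $K$ and $b\in[-1,1]$ is the mean of the hint. Put
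$$v=v(\theta)=\max_{x\in K}\langle x,\theta\rangle,\qquad \Delta(x)=v-\langle x,\theta\rangle.$$

**Value estimators.** An *$\epsilon$-estimator* adaptively plays $x_1,\dots,x_\tau\in K$, stops, and outputs $\hat v$. On every instance it must satisfy $|\hat v-v|\le\epsilon$ with probability at least $0.9$. Its *cost* is
$$\sum_{t\le\tau}\big(\Delta(x_t)+\epsilon\big).$$
Let $\mathsf C_K(\epsilon)$ be the infimum of those $C$ such that, for each $\epsilon'\in[\epsilon,1]$, some $\epsilon'$-estimator has expected cost at most $C$ on every instance.

**Additional notation.** Let $\mathbb B_p$ be the $\ell_p$ unit ball in $\mathbb R^d$, and let $1/p+1/q=1$. On $\mathbb B_p$ we have $v=\|\theta\|_q$. Set
$$M=\min\{d^2,d^{1+2/q}\},\qquad S=\min\{d^{2/q},\ \sqrt d,\ d^{1/(p-1)}\},$$
so that $M/S=d^{\alpha(p)}$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ depend only on $p$. They are absolute in statements about general sets. A tilde hides powers of $\log(dT)$ or $\log(2d/\epsilon)$.

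## 3 Regret Lower Bounds

A learner that is safe against an outside hint must decide whether $v$ exceeds $b$. By simulating hints with different means, we can therefore turn it into a value estimator.

**Theorem 1.** *Suppose a learner on $K^+$ has $\mathrm{Reg}\le R\le T/2000$ on all instances, and $\mathrm{Reg}_h\le R_h$ whenever $h$ is the unique optimal action. Then*
$$R_h\gtrsim \mathsf C_K(2000R/T)/\log^2T.$$

Three separate obstacles make value estimation expensive.

**Theorem 2.**

*(a) For every $K$ and $\epsilon\le1/3$, we have $\mathsf C_K(\epsilon)\ge 2d/(9\epsilon)$.*

*(b) For $1<p\le\infty$ and $\epsilon\le1/(60\sqrt d)$, we have $\mathsf C_{\mathbb B_p}(\epsilon)\gtrsim M/(\sqrt d\,\epsilon)$.*

*(c) For $3<p\le\infty$ and $\epsilon\le1/(60\sqrt d)$, we have $\mathsf C_{\mathbb B_p}(\epsilon)\gtrsim d^{2-1/(p-1)}/(\epsilon\log^q(2d))$.*

Part (a) is the familiar cost of searching $d$ directions. Parts (b) and (c) use a dense Gaussian parameter of norm $\eta>\epsilon$. For about $M/\eta^2$ rounds nobody can find a good action, so each of these rounds costs about $\eta$. A cheap estimator must finish sooner than that.

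In (b), we dilate the parameter about its posterior mean by a factor $1+\Theta(d^{-1/2})$. This hardly changes the posterior, but it raises the value by about $\eta/\sqrt d$. In (c), we add many tiny coordinates. They affect the value, yet their distribution cannot be identified in the time available. The proofs are in Appendix A.

## 4 New Algorithm for Linear Bandits with an Outside Hint

We first prove the converse of Theorem 1.

> **Algorithm 1: Compare$(\epsilon)$**
>
> For $\epsilon_j=1,\frac12,\frac14,\dots$, as long as $\epsilon_j\ge\epsilon$:
> 1. Estimate $v$ by the median of $C\log T$ runs of an $\epsilon_j$-estimator.
> 2. Estimate $b$ from $C\epsilon_j^{-2}\log T$ plays of $h$. Let $\hat G=\hat v-\hat b$.
> 3. If $\hat G<-2\epsilon_j$, commit to $h$. If $\hat G>3\epsilon_j$, switch permanently to a learner with regret at most $2R^*$.
>
> If the loop ends without a decision, commit to $h$.

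**Theorem 3.** *On $K^+$, if $22R^*\le R\le T$, then $F(R)\lesssim \mathsf C_K(R/(11T))\log^2T$.*

### 4.1 Estimating the Optimal Value on $\ell_p$ Balls

Fix $1<p<\infty$ and $\epsilon\le1$. We halve the error repeatedly, so suppose that we know a number $\lambda\in[v+\epsilon,v+5\epsilon]$. Put $y=\theta/\lambda$, so that $\|y\|_q\le1$, and define
$$f_i(s)=sy_i-\frac{|s|^p}{p},\qquad D_i(s)=\max f_i-f_i(s),\qquad D(x)=\sum_iD_i(x_i).$$
Our target is the separable quantity
$$\Phi=\sum_i\max f_i=\|y\|_q^q/q,$$
which determines $v$. The function $D$ also controls the cost of a measurement.

**Lemma 4.** *Let $z\in\mathbb R^d$ and $\sigma>0$, and assume $p\ge2$ or $\|z\|_p\le1$. An unbiased Gaussian estimate of $\langle z,y\rangle$ with variance at most $\sigma^2$ can be obtained at cost*
$$\lesssim 1+\frac{\lambda D(z)+\epsilon}{\lambda^2\sigma^2}.$$

We call this a *query of $z$ at noise $\sigma$*.

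The estimator first learns an action that is only about $S\epsilon$-optimal. It then continues to optimize on smaller and smaller random sets of coordinates, and extrapolates the gains. Let
$$\omega=\frac{c\,\epsilon}{\lambda\log(2d)},\qquad L=\lfloor\log_2S\rfloor,\qquad \pi=\begin{cases}1,&p<2,\\ S^2/d,&p\ge2,\end{cases}$$
where $c$ is small. Set $\pi_0=1$, and $\pi_\ell=\pi4^{-\ell}$ for $\ell\ge1$.

> **Algorithm 2: MultilevelValue$(\lambda,\epsilon)$**
>
> Set $x^{-1}=0$ and $I_0=[d]$. For $\ell=0,\dots,L$:
> 1. If $\ell\ge1$, form $I_\ell$ by keeping each element of $I_{\ell-1}$ independently with probability $\pi_\ell/\pi_{\ell-1}$.
> 2. Obtain $x^\ell$ from $x^{\ell-1}$ by improving the coordinates in $I_\ell$.
> 3. From fresh queries, obtain an unbiased estimate $Z_\ell$ of $\langle x^\ell-x^{\ell-1},y\rangle$.
>
> Set $\hat\Phi=\sum_\ell\pi_\ell^{-1}\big[Z_\ell-(\|x^\ell\|_p^p-\|x^{\ell-1}\|_p^p)/p\big]$. Return $\hat v=\lambda(q\max\{\hat\Phi,0\})^{1/q}$.

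Steps 2 and 3 are specified in Appendix B.3. They use Gaussian confidence bounds, and we let $E$ be the event that all of these hold.

**Lemma 5.** *Steps 2 and 3 can be implemented with $\mathbb E[\mathrm{cost}\cdot\mathbf 1_E]=\tilde O(d^{\alpha(p)}/\epsilon)$ so that the following holds. There are deterministic $\beta_i\ge0$ with $\sum_i\beta_i\le S\omega$ and $\sum_i\beta_i^2\le\pi\omega^2$ such that, until a confidence bound fails:*

*(i) $D_i(x_i^\ell)\lesssim2^{-\ell}\beta_i$ for all $i\in I_\ell$;*

*(ii) the conditional variance of $Z_0$ is at most $\omega^2$, and that of $Z_\ell$ is $\lesssim4^{-\ell}\sum_{i\in I_\ell}\beta_i^2$ for $\ell\ge1$.*

**Lemma 6.** *With this implementation, $\mathbb E[|\hat\Phi-\Phi|\mathbf 1_E]\lesssim\omega\log(2d)$.*

**Remark.** Each subsample is drawn after the previous level is complete. The optimization errors of that level then cancel in expectation, whatever their bias or dependence. This is why we need no unbiased estimator of the nonsmooth function $|y_i|^q$.

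**Theorem 7.** *For every $K$, we have $\mathsf C_K(\epsilon)=\tilde O(d^2/\epsilon)$. For every $p\in[1,\infty]$, we have $\mathsf C_{\mathbb B_p}(\epsilon)=\tilde O(d^{\alpha(p)}/\epsilon)$.*

We can now state the main result.

**Theorem 8 (Pareto frontiers).**

*(a) Fix $p\in[1,\infty]$. On $\mathbb B_p^+$, for all $22R^*\le R\le cT/\sqrt d$,*
$$F(R)=\tilde\Theta\big(d^{\alpha(p)}\,T/R\big).$$
*The lower bound holds already on instances where the hint is the unique optimal action.*

*(b) For every compact $\mathcal A\subset\mathbb R^d$, every $h\in\mathcal A$ and all $Cd\sqrt T\log^CT\le R\le T$, we have $F(R)=\tilde O(d^2T/R)$. By (a) with $p=\infty$, the exponent $2$ cannot be lowered.*

*Proof.* Part (a) combines Theorems 1, 2, 3 and 7. For (b), we may assume that $\mathcal A$ spans $\mathbb R^d$. A learner for $\mathcal A^+$ is a learner for $(\mathcal A,h)$, with $b=\langle h,\theta\rangle$. Apply Theorems 3 and 7. ∎

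## 5 Hints Inside the $\ell_p$ Ball

With an outside hint, every measurement pays for all the coordinates that have not yet been learned. If the hint belongs to $K$, the learner can perturb one of its coordinates and pay only for that perturbation. The trade-off of Cutkosky et al. then extends well beyond the Euclidean ball.

**Theorem 9.** *Let $1<p\le\infty$ and $\mathcal A=\mathbb B_p$, and let $h$ be an extreme point of $\mathbb B_p$. For every $\epsilon\in[Cd\log^C(T)/\sqrt T,\,1]$, some learner satisfies*
$$\mathrm{Reg}_h=\tilde O(d/\epsilon),\qquad \mathrm{Reg}=\tilde O(\epsilon T)$$
*on all instances.*

Consider the hypercube with a worst-case budget of $\tilde O(d\sqrt T)$. A vertex can be protected at cost $\tilde O(\sqrt T)$, whereas protecting an outside hint costs $\tilde\Omega(d\sqrt T)$.

## 6 Conclusion

The price $R_hR/T$ of a hint can be any power of $d$ from $d$ to $d^2$. For outside hints it is governed by the regret needed to estimate the optimal reward, which we determined on all $\ell_p$ balls. Our bounds are tight only up to logarithms and constants depending on $p$, and Theorem 8(a) does not cover $R\gg T/\sqrt d$. For a hint inside a general action set, value estimation gives only an upper bound, which Theorem 9 shows can be loose. A geometric description of exactly which inside hints are free remains open.

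## Appendix A. Proofs of Regret Lower Bounds

### A.1 Proof of Theorem 1

We may assume $R_h\le R$. Let $\delta\in[1000R/T,1/2]$, and let $n_K$ be the number of rounds spent in $K$. By Markov's inequality,
$$v\ge b+\delta\ \Rightarrow\ \mathbb P(n_K\le T/2)\le0.002,\qquad v\le b-\delta\ \Rightarrow\ \mathbb P(n_K>T/2)\le0.002.\tag{1}$$

**A preliminary bound.** Take $b=\delta$. Compare $\theta=0$ with a $\theta'$ satisfying $v(\theta')=\max_K|\langle x,\theta'\rangle|=2\delta$. By (1), the divergence between the two laws is at least $1$. By the chain rule it is at most $2\delta^2\,\mathbb E_0n_K\le2\delta R_h$. Hence $R_h\ge1/(2\delta)\ge1$.

**A threshold test.** Given $b$, simulate the learner, generating the $N(b,1)$ rewards of the hint internally. Put $N=\lceil100R_h/\delta\rceil$, so that $N\le\min\{T/2,\,202R_h^2\}$. The *observed deficit* is the sum of $b$ minus the observed reward over the rounds spent in $K$. Stop and answer "high" once $N$ such rounds have occurred or the observed deficit exceeds $250R_h$. Answer "low" if the horizon ends first.

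If $v\ge b+\delta$, the answer is "high" with probability at least $0.998$, by (1).

Suppose $v\le b-\delta$. The true deficit $\sum(b-\langle x_t,\theta\rangle)$ has increments of at least $\delta$ and final mean at most $R_h$. With probability $0.99$ it stays below $100R_h$, which forces $n_K<N$. By Kolmogorov's inequality, with probability $0.99$ the noise sums over the first $N$ rounds in $K$ stay below $10\sqrt N\le150R_h$ in absolute value. So the answer is "low" with probability at least $0.98$.

On any instance, optional stopping shows that the true and observed deficits have the same mean at termination. This mean is at most $250R_h+2+\sqrt N\lesssim R_h$, where the last two terms bound the overshoot. The expected cost of the test is therefore
$$\lesssim R_h\big(1+(|v-b|+\epsilon)/\delta\big).\tag{2}$$

**The estimator.** Let $\epsilon\in[2000R/T,1]$, and start with $J=[-1,1]$. While $|J|>2\epsilon$, run the test $C\log T$ times with $b$ the midpoint of $J$ and $\delta=|J|/4$. Keep the upper three quarters of $J$ if the majority answer is "high", and the lower three quarters otherwise. Finally, output the midpoint.

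Since $1/\delta\le2R_h\le T$, there are $O(\log T)$ steps. Each loses $v$ with probability at most $T^{-2}$. While $v\in J$, the bound (2) is $O(R_h)$, and it is always $O(TR_h)$. Thus we have an $\epsilon$-estimator with expected cost $O(R_h\log^2T)$. ∎

### A.2 Proof of Theorem 2

**Part (a).** By Kiefer and Wolfowitz (1960), there is a distribution $\nu$ on $K$ whose second moment matrix $V$ satisfies $x^\top V^{-1}x\le d$ on $K$, with equality on the support of $\nu$. For $z\sim\nu$, put $\theta_z=3\epsilon V^{-1}z/d$. This is a valid instance with value $3\epsilon$, and $\mathbb E_z\langle x,\theta_z\rangle^2\le9\epsilon^2/d$ for all $x\in K$.

An $\epsilon$-estimator distinguishes $0$ from each $\theta_z$ with error probability at most $0.1$. Therefore
$$1\le\mathbb E_z\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta_z})\le\frac{9\epsilon^2}{2d}\,\mathbb E_0\tau.$$
Its expected cost at $\theta=0$ is $\epsilon\,\mathbb E_0\tau$, which proves (a).

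**Setup for (b) and (c).** By (a), we may assume that $d$ is large in terms of $p$. Let $n=\lfloor d/2\rfloor$. Draw $\theta=(g,u)$ with independent blocks in $\mathbb R^n$, appending a zero if $d$ is odd. Take $g\sim N(0,s^2I_n)$, and define
$$\eta=(\mathbb E\|g\|_q^q)^{1/q}\asymp sd^{1/q},\qquad \rho^2=\max_{\mathbb B_p}\|x\|_2^2=\max\{1,d^{1-2/p}\},\qquad N=\Big\lfloor\frac{\gamma d}{s^2\rho^2}\Big\rfloor.$$
Here $\gamma>0$ is a small constant. We will always have $\eta\le1/2$ and $\|u\|_q\le\eta/10$. Note that $N\eta\asymp M/\eta$.

Suppose that an $\epsilon$-estimator has expected cost at most $N\eta/1000$ on every instance. Make it run for exactly $N$ rounds: pad with the action $0$ if it stops early, and output $0$ if it has not finished. Let $m$ be the conditional mean of $g$ given $u$ and the history, including internal randomness.

**Claim.** *With probability at least $0.85$ under the prior,*
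$$|\hat v-v|\le\epsilon,\qquad\|g\|_q\ge0.9\eta,\qquad\|m\|_q\le0.1\eta.\tag{3}$$

*Proof.* Conditionally, $g\sim N(m,\Sigma)$ with $\Sigma=(s^{-2}I+V)^{-1}$, where $V$ is the sum of the outer products of the first blocks of the actions. Since $s^2I-\Sigma\preceq s^4V$,
$$\mathbb E\|m\|_2^2=\mathbb E\operatorname{tr}(s^2I-\Sigma)\le s^4N\rho^2\le\gamma s^2d.$$
For $q\le2$, Hölder's inequality gives $\mathbb E\|m\|_q^2\le C\gamma\eta^2$. For $q>2$, Cauchy–Schwarz and Jensen give
$$\mathbb E\|m\|_q^q\le(\gamma s^2d)^{1/2}\Big(\mathbb E\sum_i|g_i|^{2q-2}\Big)^{1/2}\le C\sqrt\gamma\,\eta^q.$$
So, for small $\gamma$, we have $\|m\|_q\le0.1\eta$ with probability $0.99$.

Let $\bar x$ be the average action and $\bar x'$ its first block. As $d\to\infty$, we have $\mathbb E\langle\bar x',g-m\rangle^2\le s^2\rho^2=o(\eta^2)$, and $\|g\|_q/\eta\to1$ in probability. Hence, with probability $0.98$,
$$\|m\|_q\le0.1\eta,\qquad0.9\eta\le\|g\|_q\le1.1\eta,\qquad\langle\bar x,\theta\rangle\le0.3\eta.$$
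On this event $\theta$ is a valid instance, and running for $N$ rounds costs at least $0.6N\eta$. By Markov's inequality, the probability that the event holds and the estimator is cut off is at most $1/600$. Its own error accounts for a further $0.1$. ∎

**Part (b).** Take $u=0$ and $\eta=30\sqrt d\,\epsilon$. With $\delta=1/(10\sqrt d)$, set
$$g'=m+(1+\delta)(g-m).$$
Given the history, the divergence of the law of $g'$ from that of $g$ is
$$\tfrac n2\big[(1+\delta)^2-1-2\log(1+\delta)\big]\le n\delta^2\le1/200.$$
By Pinsker's inequality, $(\hat v,g')$ and $(\hat v,g)$ are within $0.05$ in total variation. So $|\hat v-\|g'\|_q|\le\epsilon$ with probability at least $0.8$, and with positive probability this holds together with (3). But then the triangle inequality gives
$$2\epsilon\ge\|g'\|_q-\|g\|_q\ge\delta(\|g\|_q-\|m\|_q)\ge0.8\,\delta\eta=2.4\epsilon.$$
This contradiction shows that $\mathsf C_{\mathbb B_p}(\epsilon)\ge N\eta/1000\asymp M/(\sqrt d\,\epsilon)$.

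**Part (c).** Let $k=\lceil\log_2d\rceil$, and take $\mu_0,\mu_1$ from Lemma 11. Put $\sigma=\gamma sd^{-1/p}$. Under prior $j\in\{0,1\}$, let the $u_i/\sigma$ be independent with law $\mu_j$. For small $\gamma$ we have $\|u\|_q\le\eta/10$ and $N\sigma^2\le1$.

*The priors cannot be distinguished in $N$ rounds.* Fix an event $A$ of the history and all coordinates of $\theta$ except one, say coordinate $i$, in the second block. As a function of that coordinate $z$, the probability of $A$ is
$$P(z)=\mathbb E_{z=0}\big[\mathbf 1_Ae^{zW-z^2Q/2}\big],\qquad W=\sum_tx_{t,i}\xi_t,\qquad Q=\sum_tx_{t,i}^2\le N.$$
This function is entire, and $|P(z)|\le e^{N(\operatorname{Im}z)^2/2}\le e^8$ for $|z|\le4\sigma$. By Cauchy's estimates, on $[-\sigma,\sigma]$ it is within $e^84^{-k}/3$ of a polynomial of degree $k$. Exchanging $\mu_0$ for $\mu_1$ in this coordinate therefore changes the probability of $A$ by at most $e^8/d^2$. Exchanging all coordinates changes it by at most $e^8/d$.

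*Their values are separated.* Let $\zeta=d^{-1/(p-1)}k^{-q}$. The two means of $\|\theta\|_q^q$ lie in $[\eta^q,2\eta^q]$. They differ by at least $cn\sigma^qk^{-q}\asymp\eta^q\zeta$, because $q/p=1/(p-1)$. The standard deviations are $O(\eta^q/\sqrt d)$, which is $o(\eta^q\zeta)$ since $p>3$. Hence there are numbers $v_0,v_1$ with $v_1-v_0\ge c_1\eta\zeta$ such that $v\le v_0$ under prior $0$ and $v\ge v_1$ under prior $1$, each with probability $0.99$.

Choose $\eta=3\epsilon/(c_1\zeta)$, which is at most $1/2$ for large $d$. By (3), the event $\{\hat v>(v_0+v_1)/2\}$ has probability at most $0.16$ under prior $0$ and at least $0.84$ under prior $1$. This is a contradiction. Thus $\mathsf C_{\mathbb B_p}(\epsilon)\gtrsim M/\eta\asymp d^2\zeta/\epsilon$. ∎

## Appendix B. Proofs of Regret Upper Bounds

### B.1 Proof of Theorem 3

Run Algorithm 1 with $\epsilon=R/(11T)$, using estimators of expected cost at most $2\mathsf C_K(\epsilon)$. Let $G=v-b$. In each of the $O(\log T)$ phases, $|\hat G-G|\le2\epsilon_j$ except with probability $T^{-2}$. Failures contribute $O(1)$ to both regrets.

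If phase $j$ begins without an earlier failure, then $|G|\le10\epsilon_j$. Playing $x\in K$ then has regret at most $\Delta(x)+10\epsilon_j$, and playing $h$ has regret at most $10\epsilon_j$. So the expected regret of all phases, including failures, is at most
$$B=C\big(\mathsf C_K(\epsilon)+1/\epsilon\big)\log^2T\lesssim\mathsf C_K(\epsilon)\log^2T,$$
by Theorem 2(a).

If the learner commits to $h$ without a failure, then $G\le10\epsilon$. It incurs no further regret against $h$, and at most $10\epsilon T$ against the optimum. If it switches, then $G>\epsilon$. Its further regret is at most $2R^*\le\epsilon T<GT$, which is cancelled by the term $-Tr_h$ in $\mathrm{Reg}_h$. Hence $\mathrm{Reg}_h\le B$ and $\mathrm{Reg}\le B+10\epsilon T$.

If $B\le\epsilon T$, this proves $F(R)\le B$. Otherwise a learner with regret at most $2R^*$ already gives $F(R)\le2R^*\le\epsilon T<B$. ∎

### B.2 Proof of Lemma 4

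The case $z=0$ is trivial. Otherwise let $a=\|z\|_p$. Play $z/a$ for $\lceil a^2/(\lambda\sigma)^2\rceil$ rounds, and multiply the average reward by $a/\lambda$. Rounding costs at most $3$, so it suffices to show that
$$a^2\big(\Delta(z/a)+\epsilon\big)\lesssim\lambda D(z)+\epsilon.$$
Young's inequality gives $a\Delta(z/a)=\lambda(a\|y\|_q-\langle z,y\rangle)\le\lambda D(z)$. This settles the case $a^{p-1}\le2p$. In the remaining case $p\ge2$, and $D(z)\ge a^p/p-a\ge a^2/(2p)$, while $\Delta(z/a)+\epsilon\le3\lambda$. ∎

### B.3 Proof of Lemma 5

Write $\psi_r(s)=\operatorname{sign}(s)|s|^r$. Let $\Lambda=C\log(2d/\epsilon_*)$, where $\epsilon_*\le\epsilon$ is the final target accuracy. Tildes in this proof also hide powers of $\Lambda$. Every confidence bound below allows $\sqrt\Lambda$ standard deviations, so $\mathbb P(E^c)\le\epsilon_*/100$.

In both cases, $Z_0$ is a query of $x^0$ at noise $\omega$. Property (i) gives $D(x^0)\lesssim S\omega$, so this query costs $\tilde O(S/\epsilon)$.

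**Case $p<2$.** Put $\sigma_\ell^2=2^{-\ell}S\omega d^{-2/q}$ and $\beta_i=\sigma_0^2|y_i|^{q-2}$. Since $\|y\|_q\le1$, Hölder's inequality gives
$$\sum_i\beta_i\le\sigma_0^2d^{2/q}=S\omega,\qquad\sum_i\beta_i^2\le\sigma_0^4\max\{1,d^{4/q-1}\}=\omega^2.$$

For each $i\in I_\ell$, query $e_i$ at noise $\sigma_\ell/\sqrt\Lambda$. Move the answer towards zero by $\sigma_\ell$, stopping at zero, and call the result $\bar y_i$. If the confidence bound holds, $\bar y_i$ lies between $0$ and $y_i$ and is within $2\sigma_\ell$ of $y_i$. Set $x_i^\ell=\psi_{q-1}(\bar y_i)$. In particular $\|x^0\|_p\le1$, as Lemma 4 requires.

Now $D_i(x_i^\ell)$ is the Bregman divergence of $|\cdot|^q/q$ between $y_i$ and $\bar y_i$. On the interval between $0$ and $y_i$, the second derivative of this function is at most $(q-1)|y_i|^{q-2}$. This proves (i). It also gives $|x_i^\ell-x_i^{\ell-1}|\lesssim\sigma_\ell|y_i|^{q-2}$ for $\ell\ge1$.

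For $\ell\ge1$, repeat the queries to get fresh estimates $\tilde y_i$, and set
$$Z_\ell=\sum_{i\in I_\ell}(x_i^\ell-x_i^{\ell-1})\tilde y_i.\tag{4}$$
Its variance is $\lesssim\sigma_\ell^4\sum_{I_\ell}|y_i|^{2q-4}$, which is (ii).

Finally, $D(e_i)\le2$ and $\mathbb E|I_\ell|=d4^{-\ell}$. So each level has expected cost
$$\tilde O\Big(d+\frac{d}{\lambda\sigma_0^2}\Big)=\tilde O\Big(\frac{d^{1+2/q}}{S\epsilon}\Big).$$

**Case $p\ge2$.** Here we must measure near the current action. Put $u_i=\psi_{q/2}(y_i)\in[-1,1]$. The maximizer of $f_i$ is $x_i^*=\psi_{2/p}(u_i)$. We maintain estimates $\hat u_i$ and set $x_i=\psi_{2/p}(\hat u_i)$.

Suppose $|\hat u_i-u_i|\le w$. Define $m_i=|\hat u_i|+w$, which is $\asymp|u_i|+w$, and $\delta_i=wm_i^{2/p-1}$. Lemma 10 gives three facts.

- **(F1)** If $|s-\hat u_i|\le2w$, then $|\psi_{2/p}(s)-x_i|\lesssim\delta_i$.
- **(F2)** If $\kappa\ge1$ and $|z-x_i|\le\kappa\delta_i$, then $D_i(z)\lesssim\kappa^pw^2$.
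- **(F3)** If $|\hat y-y_i|\le cw^2/\delta_i$ for a small constant $c$, then $|\psi_{q/2}(\hat y)-u_i|\le w/2$.

Fact (F1) is immediate. For (F2), note that $|z-x_i^*|\lesssim\kappa\delta_i$ by (F1), and that $|x_i^*|$ and $\delta_i$ are at most $m_i^{2/p}$. Hence
$$D_i(z)\lesssim(\kappa\delta_i)^2(\kappa m_i^{2/p})^{p-2}=\kappa^pw^2.$$
For (F3), moving $u_i$ by $w/2$ in either direction moves $y_i=\psi_{2/q}(u_i)$ by $\gtrsim wm_i^{2/q-1}=w^2/\delta_i$.

*The procedure* Refine$(I,w,\kappa)$. Assume that the coordinates in $I$ have accuracy $w$. Take a Sylvester–Hadamard matrix $H$ of order $n\in(d,2d]$, and assign a distinct nonconstant column to each coordinate. With $\sigma=c\kappa w^2/\sqrt\Lambda$, query each of the $n$ vectors
$$z^k=x+\kappa\sum_{i\in I}H_{ki}\delta_ie_i$$
at noise $\sigma\sqrt n$. Averaging the answers against column $i$ cancels $\langle x,y\rangle$ and estimates $\kappa\delta_iy_i$. By orthogonality, the errors are centered Gaussian with covariance at most $\sigma^2$ times the identity. By (F3), the accuracy on $I$ improves to $w/2$. By (F2) and Lemma 4, the cost is
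$$\tilde O\Big(d+\frac{D(x)+|I|\kappa^pw^2+\omega}{\lambda\kappa^2w^4}\Big).\tag{5}$$

Let $w_\ell^2=2^{-\ell}S\omega/d$ and $\beta_i=w_0^2$. Then $\sum_i\beta_i=S\omega$ and $\sum_i\beta_i^2=\pi\omega^2$.

*Level $0$.* Start from $\hat u=0$ and $w=1$. Call Refine$([d],w,1)$ repeatedly, halving $w$, until $w\le w_0$. Each call has $D(x)\lesssim dw^2$. By (5), the total cost is $\tilde O(d+d/(\lambda w_0^2))=\tilde O(d^2/(S\epsilon))$.

*Level $\ell\ge1$.* Call Refine$(I_\ell,w_{\ell-1},2^\ell)$. The new accuracy is at most $w_\ell$, so (i) follows from (F2). Repeat the same queries to get fresh estimates $\tilde y_i$, and define $Z_\ell$ by (4). By (F1), $|x_i^\ell-x_i^{\ell-1}|\lesssim\delta_i$. The variance of $Z_\ell$ is therefore $\lesssim|I_\ell|\sigma^2/\kappa^2\lesssim|I_\ell|w_\ell^4$, which is (ii).

For the cost, we have $D(x)\lesssim dw_0^2=S\omega$ and $\kappa w_{\ell-1}^2=2w_0^2$. Moreover,
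$$\mathbb E|I_\ell|\,\kappa^pw_{\ell-1}^2=2S^22^{\ell(p-3)}w_0^2\le2dw_0^2.$$
For $p\le3$, the last inequality holds because $S^2\le d$. For $p>3$, it holds because $2^\ell\le S$ and $S^{p-1}=d$. So (5) has expectation $\tilde O(d+d/(\lambda w_0^2))=\tilde O(d^2/(S\epsilon))$. ∎

### B.4 Proof of Lemma 6

Write $D_i^\ell=D_i(x_i^\ell)$. Let $\bar\Phi$ be $\hat\Phi$ with each $Z_\ell$ replaced by $\langle x^\ell-x^{\ell-1},y\rangle$. Regrouping the terms gives
$$\Phi-\bar\Phi=\sum_{\ell=1}^L\Big[\frac1{\pi_{\ell-1}}\sum_{i\in I_{\ell-1}}D_i^{\ell-1}-\frac1{\pi_\ell}\sum_{i\in I_\ell}D_i^{\ell-1}\Big]+\frac1{\pi_L}\sum_{i\in I_L}D_i^L.$$

Condition on everything before $I_\ell$ is drawn. The $\ell$-th bracket has mean zero and variance at most $(\pi_{\ell-1}\pi_\ell)^{-1}\sum_{I_{\ell-1}}(D_i^{\ell-1})^2$. Multiply by the indicator that no bound has yet failed, and take expectations. By (i), the result is
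$$\lesssim\pi_\ell^{-1}4^{-\ell}\sum_i\beta_i^2\le\omega^2.$$
By (ii), the noise in each $Z_\ell/\pi_\ell$ likewise has second moment $\lesssim\omega^2$ on $E$. The final term is nonnegative, and its expectation on $E$ is $\lesssim2^{-L}\sum_i\beta_i\le2\omega$. Summing these $O(L+1)$ terms proves the lemma. ∎

### B.5 Proof of Theorem 7

For general $K$, run a standard learner for $n=\tilde O(d^2/\epsilon^2)$ rounds, where $n\ge100/\epsilon^2$ is large enough that its regret is at most $\epsilon n/100$. By the Markov and Chebyshev inequalities, its average reward is an $\epsilon$-estimator. The expected cost is at most $2\epsilon n$. This covers $p=\infty$. For $p=1$, the same argument with a multi-armed learner on the $2d$ vertices gives $\tilde O(d/\epsilon)$.

Let $1<p<\infty$. If $|\hat v-v|>\epsilon$, then
$$q\lambda^q|\hat\Phi-\Phi|\ge|\hat v^q-v^q|\ge\epsilon\max\{v,\epsilon\}^{q-1}\ge\epsilon(\lambda/6)^{q-1}.$$
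Take the constant in $\omega$ small. By Lemma 6 and Markov's inequality, Algorithm 2 is then $\epsilon$-accurate with probability at least $0.95$.

Let $\Gamma$ be the cost bound in Lemma 5, and abort any run after $100\Gamma/\epsilon$ rounds. This adds at most $0.01$ to the failure probability. It also caps the cost at $O(\Gamma/\epsilon)$, even when $E$ fails or $\lambda$ is invalid.

To reach accuracy $\epsilon_*$, start from $\hat v=0$ and go through the values $\epsilon=2^j\epsilon_*\le1$ in decreasing order. At each one, set $\lambda=\hat v+3\epsilon$. Then replace $\hat v$ by the median of $C\Lambda$ runs, clipped to $[0,1]$. If the previous error was at most $2\epsilon$, this $\lambda$ is valid. All medians are accurate except with probability $\epsilon_*/100$, so failures add only $O(\Gamma)$ to the expected cost of a run. Summing over $\epsilon$ gives $\tilde O(d^{\alpha(p)}/\epsilon_*)$. ∎

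### B.6 Proof of Theorem 9

Let $\Lambda=C\log T$. All estimates below hold simultaneously except with probability $1/T$, and we argue on that event. We use phases $\epsilon'=1,\frac12,\dots$ with $\epsilon'\ge\epsilon$. In each phase we define gains $G_i\ge0$ such that
$$r_h\le\sum_iG_i,\qquad\text{and}\qquad r_h\le\epsilon'\ \Rightarrow\ \sum_iG_i\le3\epsilon'.\tag{6}$$
For $\gamma\le10\epsilon'$ we also give a test that may *flag* coordinate $i$. A flag implies $G_i\ge\gamma$, and no flag implies $G_i\le C'\gamma$. The test takes $\tilde O(\gamma^{-2})$ rounds and has regret $\tilde O(1/\gamma)$ against $h$.

**The test for $p=\infty$.** Let $G_i=\max\{-2h_i\theta_i,0\}$, so that $\sum_iG_i=r_h$. Alternate between $h$ and its $i$-th neighboring vertex, keeping a confidence interval for the neighbor's advantage $a$. Stop when the interval is below zero or has length at most $\gamma$. Flag if its lower end is at least $\gamma$. When $a<0$, the test stops within $\tilde O(\max\{|a|,\gamma\}^{-2})$ rounds, which gives the regret bound.

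**The test for $p<\infty$.** At the start of the phase, play $h$ to obtain an estimate $\hat\mu$ within $\epsilon'$ of $\langle h,\theta\rangle$. Set $\lambda=\max\{\hat\mu+2\epsilon',\epsilon'\}$ and $G_i=\lambda D_i(h_i)$, in the notation of Section 4.1. Then
$$\sum_iG_i=\lambda/p+\lambda\|y\|_q^q/q-\langle h,\theta\rangle.$$
This is at least $r_h$ by Young's inequality. If $r_h\le\epsilon'$, then $v\le\lambda\le\langle h,\theta\rangle+3\epsilon'$, which gives the rest of (6).

Put $\zeta_i=\theta_i-\lambda\psi_{p-1}(h_i)$, and let $W$ be the remainder in Lemma 10 at the point $h_i$. Then $G_i=\max_s[s\zeta_i-\lambda W(s)]$. Choose $\delta>0$ with $\lambda\delta^2(|h_i|+\delta)^{p-2}=\gamma$, so that $\delta\lesssim1$. By Lemma 10,
$$\lambda W(\pm\delta)\le C_1\gamma,\qquad\lambda W(\pm\kappa\delta)\gtrsim\kappa^{\min\{p,2\}}\gamma\quad\text{for }\kappa\ge1.$$
Thus $\delta|\zeta_i|\ge(C_1+1)\gamma$ implies $G_i\ge\gamma$, while $\delta|\zeta_i|\le(C_1+3)\gamma$ implies $G_i\lesssim\gamma$. It therefore suffices to estimate $\delta\theta_i$ within $\gamma$.

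Let $z_\pm=h\pm\delta e_i$ and $n=C\Lambda/\gamma^2$. Play each nonzero $z_\pm$, normalized, for $\lceil n\|z_\pm\|_p\rceil$ rounds. This gives the required estimate. The regret against $h$ is at most
$$4+n\langle h,\theta\rangle\big(\|z_+\|_p+\|z_-\|_p-2\big)\le4+n\lambda\big(W(\delta)+W(-\delta)\big)=\tilde O(1/\gamma).$$
Here we used $\|z_+\|_p+\|z_-\|_p\ge2$ and $\|z\|_p\le1+(\|z\|_p^p-1)/p$.

**The learner.** In each phase, for every power of two $k\le d$, test $\lceil\Lambda d/k\rceil$ independent uniform coordinates with $\gamma=10\epsilon'/k$. If the flagged fraction exceeds $k/(2d)$ for some $k$, switch to a standard learner. If no phase causes a switch, commit to $h$.

If $r_h\le\epsilon'$, then by (6) at most $0.3k$ coordinates can be flagged at scale $k$. By a Chernoff bound, no switch occurs. Conversely, if no switch occurs, a Chernoff bound shows that the $k$-th largest gain is at most $10C'\epsilon'/k$ at every scale. Then $r_h\lesssim\epsilon'\log(2d)$.

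A phase takes $\tilde O(d^2/\epsilon'^2)$ rounds and has regret $\tilde O(d/\epsilon')$ against $h$. By the assumption on $\epsilon$, all phases end by time $T/2$. After a switch $r_h>\epsilon$, so the further regret against $h$ is at most $2R^*-\epsilon T/2\le0$. Hence $\mathrm{Reg}_h=\tilde O(d/\epsilon)$.

A phase is entered only if $r_h=\tilde O(\epsilon')$, so the phases have total regret $\tilde O(d^2/\epsilon)$. The remaining rounds add at most $2R^*+\tilde O(\epsilon T)$. Hence $\mathrm{Reg}=\tilde O(\epsilon T)$. ∎

## Appendix C. Auxiliary Technical Lemmas

**Lemma 10.** *Fix $r>0$ and $p>1$. For all real $x$ and $s\ne0$, with constants depending only on $r$ or $p$,*
$$|\psi_r(x+s)-\psi_r(x)|\asymp|s|(|x|+|s|)^{r-1},$$
$$W(s):=\frac{|x+s|^p-|x|^p}{p}-\psi_{p-1}(x)s\asymp s^2(|x|+|s|)^{p-2}.$$

*Proof.* By homogeneity and symmetry, take $s=1$. In each line the ratio of the two sides is positive and continuous in $x$. As $|x|\to\infty$, it tends to $r$ in the first line and to $(p-1)/2$ in the second. ∎

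**Lemma 11.** *For $1\le q<2$ and $k\ge1$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with the same first $k$ moments and with $\int|x|^q\,d(\mu_1-\mu_0)\ge c_qk^{-q}$.*

*Proof.* This is the classical construction used by Lepski et al. (1999). Bernstein (1938) proved that the uniform distance $E_k$ on $[-1,1]$ from $|x|^q$ to the polynomials of degree at most $k$ is at least $c_qk^{-q}$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation $1$ annihilates these polynomials and integrates $|x|^q$ to $E_k$. Its positive and negative parts each have mass $1/2$. Double them to obtain $\mu_1$ and $\mu_0$. ∎
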